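# Worst-Case Convergence Radius of the Full-Step Semismooth Newton Method for Network Utility Maximization (NUM)

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Bai and Raghunathan showed that the full-step semismooth Newton method for the dual of NUM converges superlinearly in some neighborhood of the optimal prices. We determine how small this neighborhood can be for logarithmic utilities. We construct networks with $L$ links, $O(L)$ identical sources, routes of at most three links and bounded integer capacities on which the method is attracted to a cycle from positive prices within $2^{-2^{L/2-O(1)}}$ of the optimum. These networks are strictly complementary, and their conditioning is bounded independently of $L$. The construction covers the Fischer-Burmeister function, the minimum function and a class of symmetric homogeneous complementarity functions. For the Fischer-Burmeister function, bounded integer data and linearly independent saturated links, we prove a matching guarantee, doubly exponential in the number of links and sources. We also give one fixed network on which a warm start fails after an arbitrarily small change of capacities.**

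## I. Introduction

In Network Utility Maximization (NUM), sources with fixed routes share links of limited capacity, and rates are chosen to maximize total utility [1]. Dual decomposition assigns a price to each link and lets each source respond to the price of its route [2]. Bai and Raghunathan [3] wrote the conditions for optimal prices as a semismooth equation using the Fischer-Burmeister function [4]. Building on [5], [6], they showed that the generalized Newton iteration converges superlinearly near the solution. They gave no estimate of the neighborhood.

For a smooth equation, bounds on the inverse Jacobian and on the Lipschitz constant of the Jacobian guarantee a radius of convergence. The Josephy-Newton method, which solves a linear complementarity problem (LCP) in each step, has a radius that is stable under perturbations of a strongly regular problem [7]. It is natural to ask whether the theorem of [3] can be improved in either way.

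The closest earlier results concern the minimum function. Ben Gharbia and Gilbert [8] showed that its Newton iteration can cycle on LCPs with a P-matrix, and Curtis, Han and Robinson [9] gave a cycle for a strictly convex quadratic program. Such a cycle shrinks with the constant term of the LCP, so a loss of uniformity for the minimum function is implicit in these examples. Recent work treats mesh-dependent iteration counts [10] and semilocal convergence conditions [11]. We know of no earlier worst-case estimate of the radius for NUM.

### A. Our Contribution

We consider logarithmic utilities, as in the experiments of [3], and show that neither improvement is possible.

- For the Fischer-Burmeister function, bounded integer data and linearly independent saturated links, the radius is at least $2^{-2^{O(N+L)}}$, where $N$ counts sources and $L$ counts links (Theorem 1).
- On one fixed, well conditioned network, the radius tends to zero as the capacities approach a limit. The optimal prices for arbitrarily close capacities then lead to a cycle (Theorem 2).
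- With identical sources, bounded integer capacities and bounded conditioning, the radius can be as small as $2^{-2^{\Omega(N+L)}}$ (Theorem 3). This matches Theorem 1.

Theorems 2 and 3 hold for every function in Definition 1, including both reformulations in [3]. They concern the full-step iteration of [3, Theorem 1]. We do not claim that the linesearch algorithms of [3] fail to converge.

The proofs use three known ideas. We build a problem around a prescribed cycle using cyclic symmetry, as in the study of the heavy-ball method in [12]. We recover its matrix from multiple secant equations [13]. We create small numbers by repeated squaring, as in Khachiyan's example for semidefinite programming (see [14]).

### B. Notation

Norms are Euclidean or the induced operator norms. The all-ones vector is $\mathbf 1$, the entrywise product is $u\circ v$, and vector inequalities hold entrywise. Index sets as subscripts select subvectors and submatrices. For a map $f$, the $t$-th iterate is $f^t$.

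### C. Organization of paper

Section II describes the iteration, and Section III proves the guaranteed radius. Section IV constructs attracting cycles for symmetric positive definite LCPs. Section V places these cycles next to the optimum of a network. Section VI concludes.

## II. NUM and the Generalized Newton Iteration

We study
$$\max_{x>0}\ \sum_{i=1}^N w_i\ln x_i\quad\text{s.t.}\quad Rx\le c, \tag{1}$$
where $w>0$, $c>0$, and $R\in\{0,1\}^{L\times N}$ has no zero column. For link prices $\lambda$ with positive route prices $R^T\lambda$, the rates, the slacks and the Jacobian of the slacks are
$$x_i(\lambda)=\frac{w_i}{(R^T\lambda)_i},\qquad s(\lambda)=c-Rx(\lambda),\qquad H(\lambda)=R\,\mathrm{diag}\!\left(\frac{x_i(\lambda)^2}{w_i}\right)R^T .$$
Optimal prices are the solutions of $0\le\lambda\perp s(\lambda)\ge0$.

**Assumption 1:** The rows of $R$ for the links saturated at the optimum are linearly independent.

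The optimal price vector $\lambda^*$ is then unique. The other assumptions of [3] concern the utilities and the bounds $x\ge0$, and they hold automatically here. Write $s^*=s(\lambda^*)$ and $\mathcal A=\{l:s^*_l=0\}$. The *margin* $g$ is the minimum of $1$ and the positive entries of $\lambda^*$ and $s^*$. The instance is *strictly complementary* if $\lambda^*+s^*>0$.

**Definition 1:** A function $\phi:\mathbb R^2\to\mathbb R$ is *admissible* if it is the minimum function, or if it satisfies all of the following.

- It is symmetric and positively homogeneous of degree one.
- It vanishes exactly on the two nonnegative half-axes.
- It is $C^2$ with nonzero gradient away from the origin.
- Both partial derivatives are positive wherever $\phi\ne0$.

A *smooth point* is a point near which $\phi$ is $C^2$.

The Fischer-Burmeister function $\phi^{\rm FB}(u,v)=u+v-\sqrt{u^2+v^2}$ is admissible. Its sign is opposite to that in [3], which does not affect the iteration. Other examples are $u+v-\|(u,v)\|_p$ for $2\le p<\infty$, and the functions $u+v-\sqrt{(u-v)^2+\theta uv}$, $0<\theta<4$, of [15].

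Let $(a_l,b_l)$ be the gradient of $\phi$ at $(\lambda_l,s_l(\lambda))$, or any generalized gradient at a nonsmooth point. By Euler's identity, $\phi(\lambda_l,s_l)=a_l\lambda_l+b_ls_l$. The Newton step $\lambda\mapsto\lambda^+$ for the equations $\phi(\lambda_l,s_l(\lambda))=0$ is therefore
$$a\circ\lambda^++b\circ\big[s(\lambda)+H(\lambda)(\lambda^+-\lambda)\big]=0. \tag{2}$$
This is iteration (10) of [3]. As there, link prices may become negative. We have $a,b\ge0$ and $a_l+b_l\ge\kappa$ for a constant $\kappa>0$ depending on $\phi$. For $\phi^{\rm FB}$, we may take $\kappa=2-\sqrt2$, and $a_l,b_l\le2$.

**Definition 2:** The *radius* $\rho$ is the supremum of the numbers $r$ such that iteration (2) is well defined and converges to $\lambda^*$ from every start within distance $r$ of $\lambda^*$.

**Definition 3:** Let $\Lambda\ge2$. An instance is *$\Lambda$-regular* if, on the ball of radius $1/\Lambda$ about $\lambda^*$, the route prices are positive, $\|H\|\le\Lambda$, $H$ is $\Lambda$-Lipschitz, and $H_{\mathcal A\mathcal A}\succeq I/\Lambda$. It is *$\Lambda$-well conditioned* if, in addition, $H\succeq I/\Lambda$ on that ball.

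The following lemma bounds the inverses of the Newton matrices.

**Lemma 1:** Let $H$ be symmetric with $I/\Lambda\preceq H\preceq\Lambda I$. Let $a,b\ge0$ satisfy $a_l+b_l\ge\kappa$ for all $l$. Then $\mathrm{diag}(a)+\mathrm{diag}(b)H$ has an inverse of norm at most $2\Lambda^2/\kappa$.

*Proof:* Let $y=Hz$ and $r=a\circ z+b\circ y$. If $z_ly_l>0$, then $|r_l|\ge\kappa\min(|z_l|,|y_l|)$. Hence $z_ly_l\le|r_l|(|z_l|+|y_l|)/\kappa$ for every $l$. Summing gives $\|z\|^2/\Lambda\le(1+\Lambda)\|r\|\|z\|/\kappa$. ■

## III. A Guaranteed Radius

We first bound the radius in terms of the margin.

**Lemma 2:** Let the instance be $\Lambda$-regular and let $\phi=\phi^{\rm FB}$. If $e=\|\lambda-\lambda^*\|\le g/(240\Lambda^5)$, then (2) has a unique solution, and
$$\|\lambda^+-\lambda^*\|\le120\Lambda^5e^2/g\le e/2 .$$

*Proof:* Put $V=\mathrm{diag}(a)+\mathrm{diag}(b)H(\lambda)$. By (2) and Taylor's theorem,
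$$V(\lambda^+-\lambda^*)=-a\circ\lambda^*-b\circ s^*+b\circ r,\qquad\|r\|\le\Lambda e^2/2. \tag{3}$$
We also have $\|s-s^*\|\le\Lambda e\le g/2$.

If $\lambda_l^*>0$, then $s_l^*=0$ and $\lambda_l\ge\lambda_l^*/2$. Thus
$$a_l=1-\frac{\lambda_l}{\sqrt{\lambda_l^2+s_l^2}}\le\frac{s_l^2}{2\lambda_l^2}\le\frac{2s_l^2}{(\lambda_l^*)^2},$$
which gives $\|a\circ\lambda^*\|\le2\Lambda^2e^2/g$. In the same way, $b_l\le2\lambda_l^2/(s_l^*)^2$ for $l\notin\mathcal A$, which gives $\|b\circ s^*\|\le2e^2/g$. The right side of (3) therefore has norm at most $3\Lambda^2e^2/g$.

For $l\notin\mathcal A$ we have $b_l\le2e^2/g^2$, and so $a_l\ge1/2$. Let $V_0$ be $V$ with these $b_l$ replaced by zero. It is block triangular, and Lemma 1 bounds the inverse of its $\mathcal A$ block by $4\Lambda^2$. Back substitution gives
$$\|V_0^{-1}\|\le2+4\Lambda^2(1+4\Lambda)\le20\Lambda^3 .$$
Since $\|V-V_0\|\le2\Lambda e^2/g^2\le1/(40\Lambda^3)$, we get $\|V^{-1}\|\le40\Lambda^3$. Combining this with (3) proves the estimate. ■

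To bound the margin we use the quadratic case of a theorem of Jeronimo, Perrucci and Tsigaridas.

**Lemma 3 (Theorem 1 in [16]):** Let $T\subset\mathbb R^\nu$, $\nu\ge2$, be defined by $j$ equations and weak inequalities. Suppose the defining polynomials have degree at most two and integer coefficients of absolute value at most $B$. If the minimum of another such polynomial on a compact connected component of $T$ is nonzero, then its absolute value is at least
$$\big(2^{4+\nu/2}\max\{B,2\nu+2j\}\big)^{-\nu4^\nu}.$$

**Theorem 1:** Suppose Assumption 1 holds and the entries of $w$ and $c$ are integers in $[1,2^\tau]$, where $\tau\ge1$. Then, for $\phi^{\rm FB}$,
$$\rho\ge2^{-\tau2^{O(N+L)}},$$
and convergence is quadratic within this distance of $\lambda^*$.

*Proof:* Put $\nu=N+L$. The system
$$x\ge0,\quad\lambda\ge0,\quad Rx\le c,\quad x\circ R^T\lambda=w,\quad\lambda\circ(c-Rx)=0$$
defines a single point. Lemma 3, applied to each $\lambda_l$ and each $(c-Rx)_l$, gives $g\ge2^{-\tau2^{O(\nu)}}$.

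Each optimal route price is at least $2^{-\tau}$, because $x_i^*\le2^\tau$. It is at most $c^T\lambda^*=\sum_iw_i\le N2^\tau$. The Gram matrix of the rows in $\mathcal A$ has determinant at least one and norm at most $NL$, so its least eigenvalue is at least $(NL)^{-L}$. Hence the instance is $\Lambda$-regular with $\log\Lambda=O(\tau+\nu\log\nu)$. Lemma 2 completes the proof. ■

## IV. Cycles on Linear Complementarity Problems

Fix an admissible $\phi$. For a smooth point $u$, let $\ell(u)$ be the line through the origin orthogonal to $\nabla\phi(u)$. When $s$ is affine, (2) says that each new pair of price and slack lies on the line $\ell$ of the old pair. We first choose a periodic sequence of pairs in the plane, and then find an LCP that produces it.

Suppose $u_t$, $t\in\mathbb Z_n$, are smooth points with $u_{t+1}\in\ell(u_t)$. The line $\ell(u)$ depends only on the direction of $u$. It thus defines a $C^1$ map from directions near that of $u_t$ to directions near that of $u_{t+1}$. The *multiplier* $\chi$ is the product of the derivatives of these $n$ maps along the sequence. We write
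$$(\hat u_1(\omega),\hat u_2(\omega))=\sum_t\omega^tu_t .$$

**Lemma 4:** There are an odd $n\ge3$ and smooth points $u_t$, $t\in\mathbb Z_n$, such that:

(i) $u_{t+1}\in\ell(u_t)$ for all $t$, and $|\chi|<1$;

(ii) $\mathrm{Re}\big(\hat u_1(\omega)\overline{\hat u_2(\omega)}\big)>0$ for every $n$-th root of unity $\omega\ne1$;

(iii) for each $t$ there is a smooth point $\tilde u_t>0$ with $\ell(\tilde u_t)=\ell(u_t)$.

One may take $n=5$ for $\phi^{\rm FB}$ and $n=3$ for the minimum function.

*Proof:* The function $\phi$ is negative at $(1,-d)$ for $d>0$ and at $(d,-1)$ for $d\ge0$. By Euler's identity, $\partial_2\phi>0$ at these points. At $(1,0)$ we have $\partial_1\phi=0$ and $\partial_2\phi>0$. Hence
$$f(d)=\frac{\partial_1\phi}{\partial_2\phi}(1,-d),\qquad h(d)=\frac{\partial_1\phi}{\partial_2\phi}(d,-1)$$
are nonnegative and $C^1$ on a neighborhood of $[0,\infty)$. Euler's identity gives $f(d)<d$ for $d>0$. Since $f\ge0$ and $f(0)=0$, we have $f'(0)=0$. By the definitions and by symmetry,
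$$\begin{aligned}
\ell(1,-d)&=\mathbb R\,(1,-f(d)),&\qquad\ell(d,-1)&=\mathbb R\,(1,-h(d)),\\
\ell(-d,1)&=\mathbb R\,(-f(d),1),&\ell(-1,d)&=\mathbb R\,(-h(d),1).
\end{aligned} \tag{4}$$

Let $n=2r+1$, and suppose $d_0\ge0$ is a fixed point of
$$F_r(d)=f^{r-1}\big(h(f^r(h(d)))\big).$$
Put $d_t=f^{t-1}(h(d_0))$ for $1\le t\le r+1$. For $X,\epsilon>0$ define
$$\begin{aligned}
u_0&=X(-1,d_0),\\
u_t&=(-d_t,1)&&(1\le t\le r),\\
u_{r+1}&=\epsilon\,(d_{r+1},-1),\\
u_{r+1+t}&=\epsilon\,\big(1,-f^{t-1}(h(d_{r+1}))\big)&&(1\le t\le r-1).
\end{aligned}$$
By (4), $u_{t+1}\in\ell(u_t)$ for all $t\in\mathbb Z_n$, and $\chi=F_r'(d_0)$.

By continuity it suffices to check (ii) at $\epsilon=0$. Since $\mathrm{Re}\sum_{t=1}^r\omega^t=-1/2$, the quantity in (ii) is then
$$\frac X2-d_0X^2-\mathrm{Re}\Big[\Big(\sum_{t=1}^rd_t\omega^t\Big)\Big(d_0X+\sum_{t=1}^r\omega^{-t}\Big)\Big]. \tag{5}$$

On any interval $[0,\bar d]$, a bounded number of applications of $f$ brings every point into an interval $[0,d']$ on which $|f'|\le1/2$. Thus $f^t$ and its derivative are $O(2^{-t})$ on $[0,\bar d]$. For large $r$, it follows that $F_r$ is a contraction of $[0,1]$, that $d_0=O(2^{-r})$, and that $\sum_td_t=O(1)$. With $X=r^2$, expression (5) equals $r^2/2-O(r)$ and is positive. This proves (i) and (ii).

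For the minimum function, $f=h=0$, so $r=1$ already works.

For $\phi^{\rm FB}$, put $S=\sqrt{1+d^2}$. Then
$$f=\frac{S-1}{S+d},\qquad h=\frac{S-d}{S+1},\qquad f'=\frac{1+d-S}{S(S+d)},\qquad h'=-\frac{1+S-d}{S(S+1)^2}.$$
On $[0,1/2]$ we have $f\le3/40$, $h\le1/2$ and $|f'|,|h'|\le1/2$. So $F_2$ is a contraction of this interval, with $d_0,d_2\le3/40$ and $d_1\le1/2$. Take $r=2$ and $X=3$. Both $\mathrm{Re}\,\omega$ and $\mathrm{Re}\,\omega^2$ are at most $0.31$, and (5) becomes
$$\begin{aligned}
&\tfrac32-9d_0-3d_0\,\mathrm{Re}(d_1\omega+d_2\omega^2)-(d_1+d_2)(1+\mathrm{Re}\,\omega)\\
&\qquad\ge0.825-0.575\,(0.225\cdot0.31+1.31)>0.03 .
\end{aligned}$$

It remains to prove (iii). For the minimum function, one of $(1,2)$ and $(2,1)$ serves. Otherwise $h>0$ on $[0,\infty)$ and $f>0$ on $(0,\infty)$, so every $u_t$ has a negative entry. The ratio $\partial_1\phi/(\partial_1\phi+\partial_2\phi)$ therefore lies in $(0,1)$ at $u_t$. Along the quarter circle from $(1,0)$ to $(0,1)$, this ratio passes continuously from $0$ to $1$, and so it takes the same value at an interior point. ■

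Put $m=4n$. For a symmetric positive definite $M\in\mathbb R^{m\times m}$ and $q\in\mathbb R^m$, let $\mathcal N$ be the Newton map (2) for the slack function $M\xi+q$. Call $\xi$ *smooth* if every pair $(\xi_l,(M\xi+q)_l)$ is a smooth point. Let $\mathcal G$ be the set of pairs $(M,q)$ with the following properties.

- (G1) $\mathcal N$ has an orbit of smooth points $\xi^0,\dots,\xi^{n-1}$ of least period $n$, and the derivative of $\mathcal N^n$ at $\xi^0$ has spectral radius less than one.
- (G2) There is a $\tilde\xi>0$ whose iterates, including $\tilde\xi$, are smooth and converge to this orbit.
- (G3) The solution of $0\le\xi\perp M\xi+q\ge0$ is strictly complementary.

**Lemma 5:** The set $\mathcal G$ is nonempty, and it is open among pairs with $M$ symmetric.

*Proof:* Near smooth points, $\mathcal N$ is $C^1$ jointly in $(\xi,M,q)$. By the implicit function theorem, an orbit as in (G1) persists under small perturbations, and it continues to attract a fixed neighborhood. The iterates of $\tilde\xi$ enter that neighborhood in finitely many steps. So (G1) and (G2) together are an open condition.

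Property (G3) is open because the solution depends continuously on $(M,q)$. It is also dense: increase $q_l$ slightly wherever the price and the slack both vanish. It therefore suffices to find one pair satisfying (G1) and (G2).

Let $z^t=(u_{t+j})_{j\in\mathbb Z_n}$ and $\tilde z=(\tilde u_j)_{j\in\mathbb Z_n}$, both in $\mathbb R^{2n}$. Let $J$ exchange the two entries of each consecutive pair of coordinates. If $z=\sum_t\gamma_tz^t$ with real $\gamma\ne0$ and $\sum_t\gamma_t=0$, then Parseval's identity and Lemma 4(ii) give
$$z^TJz=\frac2n\sum_{\omega\ne1}\Big|\sum_t\gamma_t\omega^t\Big|^2\,\mathrm{Re}\big(\hat u_1(\omega)\overline{\hat u_2(\omega)}\big)>0. \tag{6}$$
Also $\tilde z^TJ\tilde z>0$, since $\tilde z>0$.

For $\theta>0$, set $\xi^t=(z^t,\theta z^t)$ and $\tilde\xi=(\tilde z,\tilde z/\theta)$. Let $Z$ have the columns $\xi^t-\xi^0$, $1\le t<n$, and $\theta(\tilde\xi-\xi^0)$. As $\theta\to0$, these tend to $(z^t-z^0,0)$ and $(0,\tilde z)$. By (6), we can fix $\theta$ so that $Z^TJZ\succ0$. In particular, the $\xi^t$ are distinct. Define
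$$M=JZ(Z^TJZ)^{-1}Z^TJ+\big(I-Z(Z^TZ)^{-1}Z^T\big),\qquad q=J\xi^0-M\xi^0 .$$
Both summands of $M$ are positive semidefinite, and the first is positive definite on the kernel of the second. Hence $M\succ0$.

Since $MZ=JZ$, we have $M\xi+q=J\xi$ at each $\xi^t$ and at $\tilde\xi$. Each pair of price and slack at $\xi^t$ is thus a positive multiple of some $u_{t+j}$ or of its mirror image. By the symmetry of $\phi$ and Lemma 4(i), $\xi^{t+1}$ solves the Newton equation at $\xi^t$. The solution is unique by Lemma 1, so $\mathcal N(\xi^t)=\xi^{t+1}$. In the same way, Lemma 4(iii) gives $\mathcal N(\tilde\xi)=\xi^1$.

Finally, $\mathcal N(\xi)$ is a $C^1$ function of the directions of the $m$ pairs at $\xi$. Near the orbit, each direction evolves separately, with multiplier $\chi$. The derivative of $\mathcal N^{jn+1}$ at $\xi^0$ is therefore $O(|\chi|^j)$. Hence the powers of the derivative of $\mathcal N^n$ tend to zero, which proves (G1). ■

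## V. Cycles on Networks

All weights in this section equal one.

**Definition 4:** An instance *cycles within $\varepsilon$* if there is a $\lambda^0>0$ with $\|s(\lambda^0)\|\le\varepsilon$ whose iterates under (2), including $\lambda^0$, are well defined, stay within $\varepsilon$ of $\lambda^*$, and converge to an attracting orbit of least period $n$.

In that case $\rho\le\varepsilon$. Moreover, $\lambda^0$ is the exact optimal price vector for the capacities $c-s(\lambda^0)$, which are within $\varepsilon$ of $c$.

### A. From linear problems to networks

We split the links into a set $\mathcal D$ of $m$ nearly degenerate links and a set $\mathcal P$ of links with prices bounded away from zero.

**Lemma 6:** Consider a sequence of instances indexed by $K$, with price vectors $\lambda^\circ$ and numbers $\delta>0$ tending to zero. Suppose that, for a constant $C$ and a vector $q$ independent of $K$:

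(a) $I/C\preceq RR^T\preceq CI$, all route prices at $\lambda^\circ$ lie in $[1/C,C]$, and $\lambda^\circ_{\mathcal P}\ge\mathbf 1/C$;

(b) $\lambda^\circ_{\mathcal D}=0$, $s_{\mathcal P}(\lambda^\circ)=0$ and $s_{\mathcal D}(\lambda^\circ)=\delta q$;

(c) the pairs $(M_K,q)$ lie in a compact subset of $\mathcal G$, where $H^\circ=H(\lambda^\circ)$ and
$$M_K=H^\circ_{\mathcal D\mathcal D}-H^\circ_{\mathcal D\mathcal P}(H^\circ_{\mathcal P\mathcal P})^{-1}H^\circ_{\mathcal P\mathcal D}.$$

Then, for large $K$, the instance cycles within $O(\delta)$. It is strictly complementary with margin $\Theta(\delta)$, and it is $\Lambda$-well conditioned for a constant $\Lambda$.

*Proof:* It suffices to prove the claims along a further subsequence of any given subsequence. We may thus assume $M_K\to M$ with $(M,q)\in\mathcal G$. All bounds below are independent of $K$.

*Location of the optimum.* By (a) and the inequality $\|u\circ v\|\le\|u\|\|v\|$, there is a ball of fixed radius $r_0$ about $\lambda^\circ$ on which $H$, $H^{-1}$ and the derivative of $H$ are bounded. Put $\Delta=\lambda^*-\lambda^\circ$. Since $\lambda^\circ\ge0$, we have $\Delta^Ts^*\le0$. Therefore
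$$\int_0^1\Delta^TH(\lambda^\circ+t\Delta)\Delta\,dt=\Delta^T\big(s^*-s(\lambda^\circ)\big)\le\delta\|q\|\|\Delta\| .$$
The left side is at least a constant times $\|\Delta\|\min(\|\Delta\|,r_0)$. Hence $\Delta=O(\delta)$, and the conditioning claim follows.

*Rescaling.* Write $\lambda=\lambda^\circ+\delta\mu$ and $\sigma(\mu)=s(\lambda)/\delta$. On bounded sets, $\sigma$ differs by $O(\delta)$ in $C^2$ norm from
$$\sigma^\circ(\mu)=(q,0)+H^\circ\mu .$$
We use the coordinates $\xi=\mu_{\mathcal D}$ and $\eta=(H^\circ\mu)_{\mathcal P}$. This linear change and its inverse are bounded, and
$$\sigma^\circ_{\mathcal P}=\eta,\qquad\sigma^\circ_{\mathcal D}=q+M_K\xi+H^\circ_{\mathcal D\mathcal P}(H^\circ_{\mathcal P\mathcal P})^{-1}\eta. \tag{7}$$
At the optimum we have $\lambda^*_{\mathcal P}>0$, so $\sigma_{\mathcal P}=0$ and $\eta=O(\delta)$. The optimal $\xi$ thus solves an LCP with data $(M,q+o(1))$. Property (G3) now gives strict complementarity and $g=\Theta(\delta)$.

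*The Newton map.* Put $\hat\sigma=\sigma(\mu)+\sigma'(\mu)(\mu^+-\mu)$. By homogeneity, (2) reads
$$\begin{aligned}
\nabla\phi(\mu_l,\sigma_l)\cdot(\mu_l^+,\hat\sigma_l)&=0&&(l\in\mathcal D),\\
\delta^{-1}f(-\delta\sigma_l/\lambda_l)\,(\lambda_l^\circ+\delta\mu_l^+)+\hat\sigma_l&=0&&(l\in\mathcal P),
\end{aligned}$$
where $f$ is the function in the proof of Lemma 4. Since $f(0)=f'(0)=0$, the vector with entries $\delta^{-1}f(-\delta\sigma_l/\lambda_l)$ is $o(1)$ in $C^1$ norm on bounded sets. This is uniform in the dimension, because each entry and each row of the derivative carries a factor bounded by the maximum of $|f'|$ on an interval of length $O(\delta)$ about zero.

Define a *model step* by deleting these terms and replacing $\sigma$ with $\sigma^\circ$. Its matrix has a bounded inverse by Lemma 1. Consider any bounded set on which the pairs $(\mu_l,\sigma^\circ_l)$, $l\in\mathcal D$, stay in a fixed compact set of smooth points. On such a set the true step and the model step differ by $o(1)$ in $C^1$ norm. The derivatives of the model steps are bounded and equicontinuous there.

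*The cycle.* By (7), the model step maps into the subspace $\eta=0$. On that subspace it is the Newton map of $(M_K,q)$. Let $\xi^t$ and $\tilde\xi$ be as in (G1) and (G2) for $(M,q)$. We can fix a multiple $j$ of $n$ such that, for large $K$, the derivative of $j$ model steps at $(\xi^0,0)$ has norm at most $1/8$.

It follows that, on a ball $\mathcal B$ of fixed radius about $(\xi^0,0)$, the map given by $j$ true steps has Lipschitz constant at most $1/2$. It moves the center by $o(1)$. So it has a unique fixed point in $\mathcal B$, which attracts $\mathcal B$ and lies at distance $o(1)$ from the center.

The image of this point after $n$ steps is also a fixed point in $\mathcal B$, so it is the same point. Its least period is $n$, because its first $n$ iterates approach the distinct points $(\xi^t,0)$.

By (G2), the true iterates of $(\tilde\xi,0)$ enter $\mathcal B$ after a fixed number of steps. The corresponding price vector satisfies $\lambda^0_{\mathcal D}=\delta\tilde\xi>0$ and $\lambda^0_{\mathcal P}=\lambda^\circ_{\mathcal P}+O(\delta)>0$. All of its iterates have bounded $\mu$, and $s(\lambda^0)=O(\delta)$. ■

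### B. A fixed network

Let $k$ be a large even integer. A *ring* has links $1,\dots,k$, all in $\mathcal P$, and $k+1$ sources. Source $j$ uses links $j-1$ and $j$, modulo $k$. One further source, the *chord*, uses links $1$ and $3$.

The routing matrix of a ring has full row rank. Indeed, a vector in its left kernel must alternate in sign around the ring, and the chord then forces it to vanish. The right kernel is spanned by the vector with entry $(-1)^j$ at source $j$ and zero at the chord.

Let $v\in\mathbb Z^m$ satisfy $\sum_l|v_l|\le k/2-2$. A ring *carries* $v$ if each link $l\in\mathcal D$ is added to the routes of $|v_l|$ of the sources $5,\dots,k$. We use even sources if $v_l>0$ and odd sources if $v_l<0$, and we use no source twice. Every route then has at most three links. Changing the rates of sources $5,\dots,k$ by $(-1)^jy$ changes the loads on $\mathcal D$ by $yv$.

Let $R_{\mathcal D}$ and $R_{\mathcal P}$ be the two row blocks of $R$. By least squares duality, the matrix in Lemma 6(c) satisfies
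$$\xi^TM_K\xi=\max_{R_{\mathcal P}\zeta=0}\Big(2\xi^TR_{\mathcal D}\zeta-\sum_i\frac{\zeta_i^2}{x_i(\lambda^\circ)^2}\Big). \tag{8}$$
A separate ring that carries $v$ and has all rates equal to one contributes
$$\max_y\big(2y\,v^T\xi-ky^2\big)=(v^T\xi)^2/k .$$

Fix $(M,q)\in\mathcal G$. Let $v_1,\dots,v_m$ be the columns of $\sqrt k\,M^{1/2}$, rounded to integers. For large $k$ a ring can carry each of them, and
$$M^{(k)}:=\frac1k\sum_{i=1}^mv_iv_i^T\longrightarrow M\qquad(k\to\infty).$$
The *core* consists of $\mathcal D$ and $m$ disjoint rings carrying $v_1,\dots,v_m$.

For large $k$ the routing matrix of the core has full row rank. To see this, suppose $R^T\lambda=0$. The alternating sum around ring $i$ gives $v_i^T\lambda_{\mathcal D}=0$. Since $M^{(k)}\succ0$, we get $\lambda_{\mathcal D}=0$, and then $\lambda_{\mathcal P}=0$.

**Theorem 2:** For every admissible $\phi$ there are a vector $\bar q$ and a routing matrix $R$ of full row rank, with routes of at most three links, such that the following holds. For unit weights, capacities $R\mathbf 1+\delta\bar q$ and all small $\delta>0$, the instance cycles within $O(\delta)$. It is strictly complementary and $\Lambda$-well conditioned, with $\Lambda$ independent of $\delta$.

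For $\phi^{\rm FB}$ we have $\rho=\Theta(\delta)$ as $\delta\downarrow0$, although $\rho>0$ at $\delta=0$.

*Proof:* Take the core, with $k$ so large that $(M^{(k)},q)\in\mathcal G$, and let $\bar q=(q,0)$. Put $\lambda^\circ_{\mathcal D}=0$ and $\lambda^\circ_{\mathcal P}=\frac12\mathbf 1$. All route prices and all rates equal one, so (a) and (b) of Lemma 6 hold. By (8), the matrix in (c) is $M^{(k)}$. Lemma 6 therefore applies along every sequence $\delta\downarrow0$. The lower bounds on $\rho$ follow from Lemma 2. ■

### C. Networks with bounded integer capacities

We now let the network produce the small number $\delta$ itself. A *triangle* has two end links, one middle link and five sources. One source uses both end links. For each end link, two sources use that link and the middle link. The middle link has capacity $4$.

Suppose the end links have prices $\frac12+z$ and $\frac12+z'$, with $z,z'\ge0$. Put
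$$Y(t)=\frac{t}{1+\sqrt{1+t^2}},\qquad y=Y(z-z'),$$
so that $\frac1{1-y}-\frac1{1+y}=z-z'$. Give the middle link the price
$$\frac1{1+y}-\frac12-z'. \tag{9}$$
Its four sources then have rates $1-y$, $1-y$, $1+y$, $1+y$, so it is saturated. The triangle puts load $3+P(z,z')$ on the second end link and load $3+P(z',z)$ on the first, where
$$P(z,z')=\frac1{1+z+z'}-1+2Y(z-z').$$
The terms linear in $z$ cancel, and $P(z,0)=z^2+O(z^3)$. This cancellation makes a chain of triangles square a price deviation repeatedly.

We use two facts about $P$. First, $2Y(t)\le t$ for $t\ge0$. Second,
$$2Y'(t)=\frac{2}{1+t^2+\sqrt{1+t^2}}\ge\frac1{1+t^2}.$$
Since $1+(z-z')^2<(1+z+z')^2$ unless $z=z'=0$, the function $P$ is strictly increasing in its first argument.

Add to the core one more ring, the *driver*. It carries the vector $v_0$ obtained by rounding $-k^{1/4}q$. Attach a chain of $K$ triangles, in which triangle $t$ has end links $l_{t-1}$ and $l_t$, and $l_K$ is link $1$ of the driver. All new links belong to $\mathcal P$. Give every link a capacity equal to its number of sources, except that $l_0$ has capacity $2$ in place of $3$.

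**Lemma 7:** For fixed $k$ and all large $K$, this network has prices $\lambda^\circ$ such that $\lambda^\circ_{\mathcal D}=0$, $s_{\mathcal P}(\lambda^\circ)=0$, and
$$s_{\mathcal D}(\lambda^\circ)=-y_Kv_0,\qquad0<y_K=O\big(5^{-2^{K-1}}\big).$$
All prices on $\mathcal P$ are at least $1/70$, and all route prices lie in $[1/2,3]$.

*Proof:* Give the links in $\mathcal D$ price zero, and give the rings of the core prices $\frac12$.

*The driver.* Give its link $1$ the price $\frac12+z$, with $z$ small. By the implicit function theorem, its other links can be saturated at prices $\frac12+O(z)$. Its own sources then put a load $3-D(z)$ on link $1$, where $D(0)=0$. The number $D'(0)$ is a Schur complement of a positive definite matrix, so it is positive. Thus $0<D(z)=O(z)$ for small $z>0$.

*The chain.* Give $l_t$ the price $\frac12+z_t$, and use (9) on the middle links. The excess loads on $l_0,\dots,l_K$ are
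$$\begin{aligned}
E_0&=P(z_1,z_0)+1,\\
E_t&=P(z_{t-1},z_t)+P(z_{t+1},z_t)\qquad(0<t<K),\\
E_K&=P(z_{K-1},z_K)-D(z_K).
\end{aligned}$$
Consider the box $0\le z_t\le\bar z_t$, where $\bar z_0=1$ and $\bar z_t=5^{-2^{t-1}}$ for $t\ge1$. On the face $z_t=0$ we have $E_t\ge0$. On the face $z_t=\bar z_t$ we have $E_t<0$, as the following three cases show.

- For $t=0$, we have $E_0\le P(\frac14,1)+1=-\frac29$.
- For $t=1$, we have $E_1\le P(1,\frac15)+P(\frac15,\frac15)\le\frac{14}{55}-\frac27<0$.
- For $t\ge2$, put $u=\bar z_{t-1}\le\frac15$, so that $\bar z_t=u^2$. The first term of $E_t$ is at most $P(u,u^2)\le(u+u^2)^2-2u^2<0$. The second is at most $P(\bar z_t,\bar z_t)<0$ if $t<K$, and it equals $-D(\bar z_K)<0$ if $t=K$.

By the Poincaré-Miranda theorem, all $E_t$ vanish at some point of the box.

At this point $z_0>0$, since otherwise $E_0\ge1$. If $z_{t-1}>0$ and $z_t=0$, then $E_t>0$. By induction every $z_t$ is positive. Hence $D:=D(z_K)$ satisfies $0<D=O(\bar z_K)$.

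In each triangle we have $z\le1$ and $z'\le\frac15$. The price (9) is therefore at least
$$\frac2{3-z'}-\frac12-z'\ge\frac1{70}.$$
Also $|y|\le\frac12$, which gives the bounds on the route prices.

*The loads on $\mathcal D$.* Links $2,\dots,k$ of the driver are saturated, and its load on link $1$ is $3-D$. These linear equations force the chord to have rate $1-D/2$. They also give a number $y_K$ such that source $j$ has rate
$$1+(-1)^jy_K\quad(j\ne2,3),\qquad1+(-1)^j(y_K-D/2)\quad(j=2,3).$$
The alternating sum of route prices around the ring is zero. With $\psi(y)=2y/(1-y^2)$, this says
$$(k/2-1)\,\psi(y_K)+\psi(y_K-D/2)=0 .$$
Both arguments lie in $(-1,1)$, where $\psi(y)$ has the sign of $y$. Hence $0<y_K<D/2$. The load on $\mathcal D$ exceeds its capacity by $y_Kv_0$, as claimed. ■

We can now prove the main result.

**Theorem 3:** For every admissible $\phi$ there are constants $L_0$, $N_0$, $\bar c$ and $\Lambda$ such that, for all large $K$, some instance of (1) has the following properties.

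(i) It has $L_0+2K$ links, $N_0+5K$ sources, unit weights, integer capacities at most $\bar c$, and routes of at most three links.

(ii) Its routing matrix has full row rank, and it is strictly complementary and $\Lambda$-well conditioned.

(iii) It cycles within $2^{-2^K}$. The period is five for $\phi^{\rm FB}$ and three for the minimum function.

Consequently, for $\phi^{\rm FB}$, the smallest radius among instances with $N+L\le\nu$, integer weights and capacities in $[1,\bar c]$, and satisfying Assumption 1 is
$$2^{-2^{\Theta(\nu)}} .$$

*Proof:* We apply Lemma 6 to the network of Lemma 7. Put $q^{(k)}=-k^{-1/4}v_0$ and $\delta=k^{1/4}y_K$. Then (b) holds with the vector $q^{(k)}$.

For (c), note that the maximum in (8) separates into the rings of the core and the driver with its chain. The core contributes $\xi^TM^{(k)}\xi$. On sources $5,\dots,k$ of the driver, every feasible $\zeta$ has the form $(-1)^jy$, and the rates are at most $2$. The remaining contribution thus lies between zero and $\max_y\big(2y\,v_0^T\xi-(k-4)y^2/4\big)$. Therefore
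$$M^{(k)}\preceq M_K\preceq M^{(k)}+\frac4{k-4}\,v_0v_0^T. \tag{10}$$
As $k\to\infty$, both bounds tend to $M$, and $q^{(k)}\to q$. Since $\mathcal G$ is open, we can fix $k$ so that the matrices between these bounds, paired with $q^{(k)}$, form a compact subset of $\mathcal G$. This proves (c). With $k$ fixed, property (i) holds by construction.

For (a), the row and column sums of $R$ are bounded, and so is $\|R\|$. The core together with the driver has a fixed routing matrix of full row rank, and so does each triangle. These pieces partition the sources and cover the links. Summing over them gives $\|R^T\lambda\|^2\ge\|\lambda\|^2/C$ with $C$ independent of $K$. Lemma 7 supplies the bounds on the prices.

Lemma 6 now gives (ii), and it shows that the instance cycles within $O(5^{-2^{K-1}})$. For large $K$ this is at most $4^{-2^{K-1}}=2^{-2^K}$, which proves (iii). The last statement follows from (i), (ii), (iii) and Theorem 1. ■

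### D. Comparison with other methods

**Remark 1:** The small radius comes from the reformulation. The Josephy-Newton step solves
$$0\le\lambda^+\perp\hat s:=s(\lambda)+H(\lambda)(\lambda^+-\lambda)\ge0 .$$
It satisfies $(\lambda^+-\lambda^*)^T(\hat s-s^*)\le0$. On a $\Lambda$-well conditioned instance, for $\|\lambda-\lambda^*\|\le1/\Lambda$, this gives
$$\|\lambda^+-\lambda^*\|\le\tfrac12\Lambda^2\|\lambda-\lambda^*\|^2 .$$
On the networks of Theorems 2 and 3, that method therefore converges quadratically from a ball of constant radius, using the same rates and sensitivities.

**Remark 2:** No merit function can decrease strictly at every step of a cycle. Any linesearch that requires such a decrease must reject the full step at some point within $2^{-2^K}$ of the optimum in Theorem 3. This applies to the Armijo test in [3]. Thus the neighborhood in which full steps are always accepted can also be doubly exponentially small.

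## VI. Conclusion

For logarithmic utilities with bounded integer data and linearly independent saturated links, the worst-case radius of the full-step Fischer-Burmeister method is doubly exponentially small in the size of the network. Strict complementarity, bounded conditioning and routes of at most three links do not prevent this. Every other admissible function has equally small examples. The radius can also collapse under an arbitrarily small change of capacities, so a full-step guarantee for warm starts cannot rest on conditioning alone. We have not optimized the size of the core, and we do not know whether routes of two links suffice.
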